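# Hiding Change Times from Efficient Eavesdroppers in Many-User MIMO Systems Using Learning With Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Step inputs that are statistically fully private are also invisible to the operator of the system. We show that this conflict can be removed when many users, with independent and uniformly distributed change times, share a linear system with small Gaussian sensor noise. The results are asymptotic, hold in an explicit parameter range, and assume the hardness of Learning With Errors. A vanishing perturbation of arbitrary step directions lets the operator recover every change time in polynomial time. A polynomial-time eavesdropper with the same model, directions and measurements asymptotically cannot beat a blind guess in mean square. We also derive a Chapman-Robbins bound for efficient estimators. For well-conditioned systems and freely chosen directions, a converse shows that this bound is optimal to first order in the high-precision limit, among all designs that permit recovery.

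## I. Introduction

Networked sensors report on almost every part of a modern building or distribution grid. Their readings allow an operator to bill users, diagnose faults and notice attacks. They also tell an eavesdropper when each user acts. Encryption requires trusted sensors, and it does not stop an attacker who measures the physical output directly. Much work therefore relies on noise, with privacy measured by differential privacy [3] or by Fisher information [4].

Alisic, Molinari, Paré and Sandberg [1], [2] measure privacy by the smallest variance with which the time of a step input can be estimated. In [1] they bound this variance by the Chapman-Robbins inequality, and they propose to increase it by choosing the direction of the step, using only the noise that is already present. Their fully private directions are exactly those that leave no trace in the output. As they note, such directions conflict with diagnostics. The conflict is unavoidable for any bound that covers all estimators, because the operator's estimator is one of them.

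Here we keep the linear system, the step inputs and the design variable of [1]. We let many users share the system, and we require the attacker to run in polynomial time. Under the Learning With Errors (LWE) assumption, and in the parameter ranges stated below, we obtain three results.

1. After a suitable perturbation of the directions, efficient estimators obey a Chapman-Robbins bound in which the other users act as Gaussian noise. Below a sharp threshold, they asymptotically do no better than a constant guess (Theorem 1).
2. If the sensor noise is small enough, the designer of the perturbation recovers all change times (Theorem 2).
3. In a well-conditioned system, every bounded design that permits recovery leaks a definite amount to a linear attack (Theorem 3). When the directions are free, our design attains this amount to first order as the precision grows.

The users hold no secrets, and neither they nor the sensors compute anything.

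Recent work on private change-point analysis uses local randomization [5] or homomorphic encryption [6]. The closest proposal to ours is that of Dean and Goldsmith [7], who base secrecy on the difficulty of MIMO decoding for an eavesdropper with a different channel. Sakzad and Steinfeld [8] gave an efficient attack on its first version, and showed that the hardness conditions of its second version prevent unique decoding. Gupte, Vafa and Vaikuntanathan [9] derive hardness of sparse regression from lattice problems, with ill-conditioned designs in the identifiable regime. We know of no earlier result that combines a privileged decoder with a sharp estimation bound for an attacker who sees the same output of a linear system.

Several ingredients are borrowed. Hiding a decoder in a sum of public vectors goes back to knapsack cryptosystems [10]. Switching between a decodable and a lossy key is the idea of Peikert and Waters [11]. Gaussian-looking vectors with hidden lattice structure appear in [12], [13], and lattice smoothing in [14]. Power sums were used for multiple access in [15]. The proof also uses the partition argument of [16] and a second-moment calculation of the kind found in [17].

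Section II formulates two problems, and Section III answers them. Section IV applies the results to a fixed plant with one sensor. Theorem 1 is proved in the Appendix.

## II. Problem Formulation

Consider the model
$$
M:\quad x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+e_k,
$$
where $u_k\in\mathbb R^p$, $y_k\in\mathbb R^m$, the initial state is public, and $e_k$ is white Gaussian noise with covariance $\Sigma_e\succ0$. There are $r$ users. User $i$ applies a step $v_i\in\mathbb R^p$ at time $k_i$, so that
$$
u_k=\sum_{i=1}^r v_i\,\mathbf 1\{k\ge k_i\}.
$$
We call $v_i$ a direction, without normalizing it. The change times are independent. With probability $1/2$, $k_i$ is uniform on $\{1,\dots,N\}$, and otherwise $k_i=\infty$. The mean number of changes per time step is $\rho=r/(2N)$.

Outputs are recorded up to a time $N'>N$. After removing the free response and whitening, the record is
$$
Y=\mathcal TU+E,\qquad U=(u_1,\dots,u_N),\qquad E\sim\mathcal N(0,I). \tag{1}
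$$
Only (1) is used below. The designer knows numbers $\Gamma$ and $\sigma\le\infty$ such that
$$
\|U\|/\sigma\le\|\mathcal TU\|\le\Gamma\|U\|\quad\text{for all }U.
$$
The input increments are $w_t=u_t-u_{t-1}=\sum_{i:k_i=t}v_i$. If $\sigma<\infty$, their least-squares estimates $\hat w_t$ have centered Gaussian errors with joint covariance at most $4\sigma^2I$.

Limits are taken as $N\to\infty$. Throughout, $p\le r$, and $r,m,N',\Gamma$ are at most polynomial in $N$. "With high probability" (w.h.p.) means with probability tending to one. As usual, real numbers are handled to polynomially many bits and the rounding is ignored.

A *design* is a random choice of $V=(v_1,\dots,v_r)$, possibly with a secret key, made independently of the change times and the noise. The matrix $V$ is published. An *efficient estimator* $\psi$ is a randomized circuit of size polynomial in $N$, with input $(V,Y,i)$ and output in $[1,N]$. It may depend on the model and on the design procedure, but it is fixed before $V$ is drawn.

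**Definition 1.** Let $\mathcal I$ be a set of users.

- $\mathcal I$ is *computationally fully private* if, for every efficient $\psi$, w.h.p. over $V$ and uniformly in $i\in\mathcal I$,
$$
\mathbb E\big[(\psi-k_i)^2\mid V,\ k_i\le N\big]\ge N^2/12-o(N^2). \tag{2}
$$
- $\mathcal I$ has *leakage at most* $\mathcal L$ if, for every efficient $\psi$, w.h.p. over $V$ and uniformly in $i\in\mathcal I$ and $t,t'\le N$,
$$
\operatorname{Var}(\psi\mid V,k_i=t)\ge\frac{\big(\mathbb E[\psi\mid V,k_i=t']-\mathbb E[\psi\mid V,k_i=t]\big)^2}{\mathcal L}-o(N^2). \tag{3}
$$
Here $\psi$ may also be given the pair $(t,t')$.

The constant guess $N/2$ attains (2). Inequality (3) has the form of the bound in [1, Theorem 1], with $\mathcal L$ in place of the denominator $\mathrm e^{u^\top\mathcal Su}-1$. Since $\psi$ may be a test, (3) also limits the attacker's ability to tell adjacent times apart.

**Problem 1.** Can given directions be changed slightly so that all users are computationally fully private, while the designer still recovers every change time efficiently?

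**Problem 2.** What is the smallest leakage of a design that permits recovery?

## III. Main Results

The design uses an integer $\kappa$, a prime $q$ and a perturbation size $\delta$.

**Assumption 1.** The parameters satisfy
$$
\ln^2r\le\kappa\le\rho,\qquad \kappa=o(p),\qquad 1/\rho\le\delta\le1,\qquad r^4(1+\Gamma)\le q\le N^{O(1)}.
$$

Let $\chi$ be the law of an $\mathcal N(0,\kappa)$ variable rounded to the nearest integer.

**Assumption 2 (LWE).** Let $z\sim\chi^\kappa$, let $a_i$ be uniform on $\mathbb Z_q^\kappa$, and let $\xi_i\sim\chi$, all independent. Circuits of size polynomial in $N$ distinguish $(a_i,\langle a_i,z\rangle+\xi_i \bmod q)_{i\le r}$ from uniform pairs only with advantage $N^{-\omega(1)}$.

When $\kappa$ is at least a fixed power of $N$, this is the usual decision-LWE assumption with polynomial modulus [18], in the normal form of [19]. We call this case *standard LWE*.

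Let $\bar v_1,\dots,\bar v_r$ be arbitrary nominal directions with $\|\bar v_i\|\le1$, for instance the cost-optimal steps of [1]. Put $\Delta=1/\ln r$. We take $\bar v_i\in\delta\Delta\mathbb Z^p$. Rounding toward zero achieves this and moves each direction by $o(\delta\sqrt p)$. Fix public *tags* $h_i\in\mathbb R^{p-\kappa}$, to be chosen in Theorem 2.

The *keyed design* has three steps.

1. Draw the secret key $S\in\mathbb Z^{(p-\kappa)\times\kappa}$ and vectors $\xi_i\in\mathbb Z^{p-\kappa}$ with entries from $\chi$. Draw $a_i$ uniformly from $\{0,\dots,q-1\}^\kappa$ and $f_i$ uniformly from $[-\frac12,\frac12)^p$. All draws are independent.
2. Set
$$
b_i=\frac1q\begin{bmatrix}a_i\\ Sa_i+\xi_i\end{bmatrix}+\frac{f_i}{q}+\begin{bmatrix}0\\ h_i\end{bmatrix}\pmod 1. \tag{4}
$$
3. Draw $\gamma_i\in\Delta(b_i+\mathbb Z^p)$ with probability proportional to $\mathrm e^{-\|\gamma_i\|^2/2}$, and publish $v_i=\bar v_i+\delta\gamma_i$.

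By Lemma 1 in the Appendix, w.h.p.
$$
\max_i\|v_i-\bar v_i\|^2\le(1+o(1))\,p\delta^2. \tag{5}
$$

**Theorem 1.** *Fix $\eta\in(0,1)$ and put $c=\eta^2/2000$. Suppose that Assumptions 1 and 2 hold and that*
$$
p\le N^{c},\qquad p\ln\rho+\kappa\ln q\le c\,\rho\ln N. \tag{6}
$$
*Define*
$$
s_i=\frac{\|\bar v_i\|^2+p\delta^2}{\rho\,\delta^2}.
$$
*For any nominal directions and any tags, the keyed design has the following properties.*

*(a) The users with $s_i\le(2-\eta)\ln N$ are computationally fully private.*

*(b) For every constant $s>0$, the users with $s_i\le s$ have leakage at most $\mathrm e^{2(1+\eta)s}-1$.*

*Proof.* See the Appendix. ∎

Asymptotically, $2s_i$ is the Chapman-Robbins exponent of a single user whose increments are observed in white noise of covariance $\rho\delta^2I$. The actual sensor noise may be smaller than this by any polynomial factor, since it enters only through $q$. Apart from (6), the designer therefore needs only a crude upper bound $\Gamma$ on the precision of the attacker's sensors.

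The constant $2$ in part (a) cannot be increased.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, that $\bar v_j=0$ for $j\ne i$, that $\sigma=o(\delta\sqrt\rho)$, and that $s_i\ge(2+\eta)\ln N$. Given $k_i\le N$, the estimator $\arg\max_t\langle v_i,\hat w_t\rangle$ equals $k_i$ w.h.p.*

*Proof.* Success can be checked by simulation from $V$. By Appendix A and Lemma 1, we may therefore take the $\gamma_j$ to be independent standard Gaussian vectors. W.h.p., at most $(1+o(1))\rho$ users change at each time, and $\|v_i\|^2=(1+o(1))\rho\delta^2s_i$.

Given $v_i$ and the change times, the statistic $\langle v_i,\hat w_t\rangle/(\|v_i\|\delta\sqrt\rho)$ is Gaussian with variance at most $1+o(1)$. Its mean is $(1+o(1))\sqrt{s_i}$ at $t=k_i$ and zero elsewhere. By a union bound, all the other values are w.h.p. below $\sqrt{(2+\eta/2)\ln N}$. ∎

### A. Fully Private Input Directions That Can Be Decoded

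**Theorem 2.** *Fix $\eta\in(0,1)$. Suppose that Assumption 1 holds and that*
$$
p\,\ln\frac{\delta}{\sigma\rho^5}\ge(1+\eta)\,\rho\ln(\rho^2N). \tag{7}
$$
*There are explicit tags and a polynomial-time algorithm which, given $S$ and $Y$, returns all of $k_1,\dots,k_r$ with probability $1-N^{-\omega(1)}$.*

*Proof.* Let $K=\lceil(1+\eta/2)\rho\rceil$, and let $q_0$ be a prime in $(r,2r]$. Define
$$
T_i=\sum_{j=1}^K(i^j\bmod q_0)\,(Kq_0)^{j-1},\qquad \beta=\Big\lceil\frac{\delta}{\sigma\rho^5}\Big\rceil .
$$
We have $Kq_0\le8\rho^2N$ and $\kappa=o(p)$, so (7) gives $T_i<(Kq_0)^K\le\beta^{p-\kappa}$ for large $N$. Let $h_i$ be the vector of the $p-\kappa$ base-$\beta$ digits of $T_i$, divided by $K\beta$.

Since $\rho\ge\kappa\ge\ln^2r$, Chernoff bounds show that the following events hold with probability $1-N^{-\omega(1)}$:

- every set $\mathcal A_t=\{i:k_i=t\}$ has at most $K$ elements;
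- all entries of $S$ and of the $\xi_i$ have absolute value at most $\kappa$;
- all entries of $\hat w_t-w_t$ have absolute value at most $\sigma\ln r$.

By construction, $w_t/(\delta\Delta)\equiv\sum_{i\in\mathcal A_t}b_i\pmod1$. The integer matrix $[-S\ \ I]$ annihilates $(a_i,Sa_i)$, and its absolute row sums are at most $2\rho^2$. Hence
$$
[-S\ \ I]\,\frac{\hat w_t}{\delta\Delta}\equiv\sum_{i\in\mathcal A_t}h_i+\mathrm{err}_t\pmod 1,
$$
where, using $1/q\le1/\Gamma\le\sigma/\delta$,
$$
\|\mathrm{err}_t\|_\infty\le\frac{2\rho^2\sigma\ln^2r}{\delta}+\frac{K(\kappa+\rho^2)}{q}\le\frac{6\rho^3\sigma}{\delta}.
$$
For large $N$ this is smaller than $\rho^4\sigma/(8\delta)\le1/(2K\beta)$. The entries of $\sum_{i\in\mathcal A_t}h_i$ are multiples of $1/(K\beta)$ in $[0,1)$, so rounding recovers them exactly.

These digit sums give the integer $\sum_{i\in\mathcal A_t}T_i$. No carries occur when the $T_i$ are added in base $Kq_0$. We therefore obtain the power sums $\sum_{i\in\mathcal A_t}i^j\bmod q_0$ for $j\le K$. Since $q_0>K$, Newton's identities give the polynomial
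$$
x^{K-|\mathcal A_t|}\prod_{i\in\mathcal A_t}(x-i)\pmod{q_0}.
$$
Evaluating it at $1,\dots,r$ identifies $\mathcal A_t$. ∎

The two theorems hold simultaneously, which answers Problem 1.

**Corollary 1.** *Assume standard LWE, and fix a sufficiently small $\alpha>0$. Let $p=\rho=\lceil N^\alpha\rceil$ and $\sigma\le N^{-2}$. Any directions in the unit ball can be perturbed, w.h.p. by at most $(1+o(1))/\sqrt{\ln N}$ each, so that all users are computationally fully private and the designer w.h.p. recovers all change times in polynomial time.*

*Proof.* Take $\eta=1/2$, $\kappa=\lceil\sqrt\rho\,\rceil$ and $\delta^2=1/(p\ln N)$. Then $s_i\le1+\ln N$. Also $p\ln\rho+\kappa\ln q=(\alpha+o(1))\rho\ln N$, so (6) holds for $\alpha<c$. The left side of (7) is at least $(2-7\alpha)\rho\ln N$, and the right side is at most $\frac32(1+3\alpha)\rho\ln N$. Apply Theorems 1 and 2 and (5). ∎

For these systems, the variance achievable by unrestricted estimators tends to zero. The mean square error achievable by efficient ones is asymptotically that of a blind guess.

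### B. Privacy-Utility Trade-off

Now let utility mean the ability to recover the change times. The next result applies to every design and needs no computational assumption.

**Theorem 3.** *Suppose that $\rho\to\infty$, $\sigma\le1$, $\Gamma\sigma=O(1)$ and $p=o(\rho\ln N)$. Consider any design such that, w.h.p., all $\|v_i\|\le2$ and some decoder, efficient or not, recovers all change times. Put*
$$
s_*=\frac{\ln N}{\ln(\sqrt\rho/\sigma)}.
$$
*Then $p\ge(1-o(1))\rho s_*$. Moreover, if the set of all users has leakage at most a constant $\mathcal L$, then $\mathcal L\ge2\liminf s_*$.*

*Proof.* W.h.p., $V$ obeys the norm bound and the conditional probability of recovery is $1-o(1)$. Fix such a $V$. Given $V$, the key is independent of the change times and of $Y$. Define
$$
\Sigma=\frac1{2N}\sum_jv_jv_j^\top,\qquad \ell_i=v_i^\top(\Sigma+4\sigma^2I)^{-1}v_i .
$$
Let $\mu_1,\dots,\mu_p$ be the eigenvalues of $\Sigma/(4\sigma^2)$. They are at most $\rho/\sigma^2$. The average $\bar\ell$ of the $\ell_i$ satisfies
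$$
\rho\bar\ell=\sum_l\frac{\mu_l}{1+\mu_l}\le p. \tag{8}
$$

The increments are $w=DU$, where $\det D=1$ and $\|D\|\le2$. By independence of the users, $\operatorname{Cov}(w)\preceq I_N\otimes\Sigma$. The Gaussian maximum-entropy bound shows that the mutual information between the change times and $Y$ is at most
$$
\tfrac12\ln\det\big(DD^\top+\Gamma^2\operatorname{Cov}(w)\big)\le\frac N2\sum_l\ln\big(4\Gamma^2\sigma^2(1+\mu_l)\big).
$$
By Fano's inequality it is at least $(1-o(1))\rho N\ln N$. Use $\ln(1+\mu)\le\frac{\mu}{1+\mu}(1+\ln(1+\mu))$ and (8) to get
$$
(1-o(1))\,\rho\ln N\le O(p)+\tfrac12\rho\bar\ell\,\big(1+\ln(1+\rho/\sigma^2)\big).
$$
Thus $\bar\ell\ge(1-o(1))s_*$, and (8) gives the first claim.

For the second claim, suppose that $\mathcal L<2\liminf s_*$. Choose $i$ with $\ell_i\ge\bar\ell$ and set
$$
Z=\ell_i^{-1}\,v_i^\top(\Sigma+4\sigma^2I)^{-1}(\hat w_2-\hat w_1).
$$
Its mean is $-1$ if $k_i=1$ and $+1$ if $k_i=2$. In both cases its variance is at most $2/\ell_i$. Clip $Z$ to $[-H,H]$ for a large constant $H$. This does not increase the variance, and it moves each mean by at most $(1+2/\ell_i)/H$. Mapping $[-H,H]$ affinely onto $[1,N]$ gives an efficient estimator that violates (3) by a fixed multiple of $N^2$. ∎

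The first claim shows that, for well-conditioned systems, (7) is the information-theoretic condition up to the factor $1+\eta$ and powers of $\rho$ inside the logarithms. The second claim answers Problem 2 to first order.

**Corollary 2.** *Fix $L>0$, $\eta\in(0,1)$, and then a sufficiently small $\alpha>0$. Let $\rho=\lceil N^\alpha\rceil$, $\sigma=N^{-L}$, $\Gamma=O(N^L)$ and $2\rho/L\le p=O(\rho)$. Consider designs that w.h.p. have all $\|v_i\|\le2$ and permit recovery.*

*(a) None of them gives the set of all users leakage at most $2(1-\eta)/L$.*

*(b) Under standard LWE, one of them gives leakage at most $\mathrm e^{2(1+\eta)/L}-1$ and has a polynomial-time decoder.*

*Proof.* Part (a) follows from Theorem 3, since $s_*\to1/(L+\alpha/2)$.

For (b), use only $p'=\lceil(1+\eta/3)\rho/L\rceil$ of the inputs. The bounds $\Gamma$ and $\sigma$ remain valid. Take $\bar v_i=0$, $\delta^2=1/p'$ and $\kappa=\lceil\sqrt\rho\,\rceil$. For small $\alpha$, condition (7) holds with $\eta/6$ in place of $\eta$, and (6) holds with $\eta/3$. For large $N$ we have $s_i=p'/\rho\le(1+0.4\eta)/L$. Since $(1+\eta/3)(1+0.4\eta)\le1+\eta$, Theorems 1 and 2 and (5) give the claim. ∎

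For large $L$, the optimal leakage is therefore $2/L$ to first order. More precise sensors improve the achievable privacy, because the designer can then read the same information from fewer input dimensions.

## IV. Example: A Fixed Plant With One Sensor

The corollaries ask for many inputs and precise measurements. Both can be obtained by spending time. Consider a fixed stable plant with one input, one output, noise variance $\sigma_e^2$ and static gain $G_0=C(I-A)^{-1}B\ne0$.

Let one time step of Section II consist of $p$ blocks of $n_0$ samples. During block $j$ of step $k$, the physical input is $\sqrt p\,(u_k)_j$. A scalar step of height $a$ corresponds to the direction $a(1,\dots,1)/\sqrt p$. A perturbed direction is then a step with a periodic ripple, started at the boundary of a time step.

The physical input $\tilde u$ has norm $\sqrt{pn_0}\,\|U\|$, and its first difference has norm at most $2\sqrt p\,\|U\|$. The forced output therefore differs from $G_0\tilde u$, in norm, by at most
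$$
2\sqrt p\,\|U\|\sum_{j\ge1}j\,|CA^{j-1}B| .
$$
So (1) holds, and every singular value of $\mathcal T$ equals $(|G_0|+O(n_0^{-1/2}))\sqrt{pn_0}/\sigma_e$. With a suitable polynomial block length $n_0$, both corollaries apply to this plant at any fixed noise level.

## V. Conclusions

Under LWE, and for many independent users, the choice of step directions alone can separate what the operator learns from what an efficient eavesdropper learns. The remaining leakage is described by a Chapman-Robbins bound. For free directions in well-conditioned systems, it is optimal to first order at high precision.

The results are asymptotic, and the constant $c$ is far from practical. The error terms in Definition 1 vanish, but we do not show that they are cryptographically negligible. The perturbation is small for each user, although the perturbations of different users add up in the total input. Dependent change times, and the exact optimal leakage for fixed $L$, remain open.

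## Appendix: Proof of Theorem 1

Put $\theta=\eta/10$, so that $c=\theta^2/20$. Write $\tilde v_j=\bar v_j/\delta\in\Delta\mathbb Z^p$. Then $\|\tilde v_j\|\le\rho$ and $\rho s_j=\|\tilde v_j\|^2+p$.

### A. Removing the tags

Apply Assumption 2 to the rows of $S$ one at a time. This shows that the vectors $(a_j,Sa_j+\xi_j)\bmod q$ are indistinguishable from independent uniform vectors. For uniform vectors, the $b_j$ in (4) are independent and uniform on the torus, whatever the tags are. Hence polynomial-size circuits cannot distinguish between three laws of $V$: the keyed design, the design with uniform $b_j$, and the *tag-free* design with all $h_j=0$.

We will prove that, in the tag-free design, w.h.p. over $V$, the asserted inequalities (2) and (3) hold for *all* estimators, efficient or not.

This suffices. Suppose that an efficient $\psi$ violates one of them in the keyed design. Along a subsequence, it then does so by a fixed multiple of $N^2$ with probability bounded away from zero. Given $V$, a circuit can simulate $N$ independent records for each of the polynomially many cases $(i,t,t')$. By Hoeffding's inequality, it estimates all the relevant normalized moments within $o(1)$. It thus detects the violation and distinguishes the keyed from the tag-free design, a contradiction.

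### B. Gaussians on lattices

Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau I_p)$, and put $\zeta=r^{-3}$. The symbol $\mathrm e^{\pm\zeta}$ denotes a factor in $[\mathrm e^{-\zeta},\mathrm e^{\zeta}]$. For a lattice $\Lambda\supseteq\Delta\mathbb Z^p$ of covolume $\nu$, let $Q_1$ be the law on $\Lambda$ proportional to $\varphi_1$. Let $Q_d$ be its $d$-fold convolution.

**Lemma 1.** *For large $N$, all $\tau\ge1/3$, all $z\in\mathbb R^p$ and all $y\in\Lambda$,*
$$
\nu\sum_{x\in\Lambda}\varphi_\tau(x-z)=\mathrm e^{\pm\zeta},\qquad Q_d(y)=\mathrm e^{\pm2d\zeta}\,\nu\varphi_d(y). \tag{9}
$$
*Moreover, (5) holds. If the $b_j$ are independent and uniform, then $(\gamma_j)_{j\le r}$ is within $o(1)$ in total variation of independent standard Gaussian vectors.*

*Proof.* In one dimension, Poisson summation gives
$$
\Big|\Delta\sum_{j\in\mathbb Z}\varphi_\tau(\Delta j-z)-1\Big|\le2\sum_{l\ge1}\mathrm e^{-2\pi^2\tau l^2/\Delta^2}\le3\mathrm e^{-6\ln^2r}.
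$$
Multiply over the $p\le r$ coordinates and average over the cosets of $\Delta\mathbb Z^p$ in $\Lambda$. This proves the first formula. The second follows by induction, using
$$
\varphi_d(x)\varphi_1(y-x)=\varphi_{d+1}(y)\,\varphi_{d/(d+1)}\big(x-\tfrac{d}{d+1}y\big).
$$

By (9), for $d\le r$ and $0\le\lambda<1/(2d)$, the mean of $\exp(\lambda\|y\|^2+\langle z,y\rangle)$ under $Q_d$ is $1+o(1)$ times its mean under $\mathcal N(0,dI)$. The same holds, with $d=1$, for $\gamma_j$ given $b_j$. The corresponding Gaussian Chernoff bounds therefore apply, and (5) follows because $p\ge\ln^2r$.

Finally, if $b_j$ is uniform, the first formula shows that $\gamma_j$ has density $\mathrm e^{\pm\zeta}\varphi_1$. Since $r\zeta\to0$, the last claim follows. ∎

From now on, consider the tag-free design and the lattice
$$
\Lambda=\Delta\{(a,Sa)/q+z:\ a\in\mathbb Z^\kappa,\ z\in\mathbb Z^p\},\qquad\nu=\Delta^pq^{-\kappa}.
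$$
Write $\gamma_j=g_j+\omega_j$, where $\omega_j=\Delta((0,\xi_j)+f_j)/q$ and $g_j\in\Lambda$. Let $\mathcal G=(S,(\omega_j),(g_j))$. It determines $V$, and the law of the record given $\mathcal G$ depends only on $V$.

**Lemma 2.** *(i) The law of $\mathcal G$ is within $o(1)$ in total variation of the law under which, given $S$ and $(\omega_j)$, the $g_j$ are independent with law $Q_1$.*

*(ii) W.h.p. over $\mathcal G$, and uniformly in the change times, replacing each $v_j$ by $\delta(\tilde v_j+g_j)$ changes the law of $Y$ by $o(1)$ in total variation.*

*Proof.* W.h.p. all entries of the $\xi_j$ are at most $\kappa$ in absolute value. Then $\|\omega_j\|\le2r^{-5/2}/(1+\Gamma)$.

The vector $a_j$ selects a uniform coset of $\Delta\mathbb Z^p$ in $\Lambda$. By (9), the conditional probability that $g_j=g$ is $\mathrm e^{\pm\zeta}\nu\varphi_1(g+\omega_j)$. The Hellinger affinity of this law with $Q_1$ is at least $\exp(-2\zeta-\|\omega_j\|^2/8)$. The product of these affinities tends to one, which proves (i).

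The replacement in (ii) moves the mean of $Y$ by at most $\Gamma\sqrt N\sum_j\|\omega_j\|\le2/r$. ∎

We make both replacements. We also give the attacker $\mathcal G$ and the noiseless sums $\sum_{j:k_j=t}(\tilde v_j+g_j)$, from which $Y$ can be simulated.

### C. Side information

The nominal directions are arbitrary, and their sums may identify some users. We handle this by revealing those sums, together with a small set of users.

Let $R=\lfloor N^\theta/2\rfloor$. A random vector $X\in\{1,\dots,R\}^d$ is *spread* if $\Pr(X_I=x_I)\le R^{-|I|/2}$ for every set $I$ of coordinates and every value $x_I$.

**Lemma 3.** *Fix a user $i$ and a set $\mathcal K$ of at most $N^{1-\theta}$ times. There is a randomized function $\Theta$ of $(k_j)_{j\ne i}$, independent of $\mathcal G$, which declares failure with probability $o(1)$ and otherwise has the following properties.*

1. *It assigns $d_t\in[(1-2\theta)\rho,\rho]$ cells to each $t\in\mathcal K$. The cells are disjoint sets of $R$ users other than $i$.*
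2. *In each cell of $t$, one user changes at time $t$ and the others never change. All change times outside the cells, except $k_i$, are revealed.*
3. *Given $\Theta$, the vectors $X_t\in\{1,\dots,R\}^{d_t}$ that list the active users of the cells are independent and spread.*
4. *For each $t$, the sum of $\tilde v_j$ over these active users is determined by $\Theta$.*

*Proof.* Let $J=\lceil(1-\theta)\rho\rceil$. W.h.p., at least $J$ of the other users change at each time, and at least $r/3$ of them never change. Declare failure otherwise.

For each $t\in\mathcal K$, choose a uniform ordered list of $J$ users who change at $t$. Complete each of them to a cell with $R-1$ users who never change, chosen uniformly without replacement. This is possible because $|\mathcal K|JR\le r/4$. Reveal these *initial cells* as sets, together with all change times outside them except $k_i$.

The construction is invariant under permutations of the users other than $i$. Hence the initial cells of any one time form a uniformly random family of $J$ disjoint $R$-sets. For the same reason, given the revealed data, the active users are independent and uniform in their cells.

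Fix $t$, and split $\{1,\dots,R\}^J$ into classes according to the sum of $\tilde v_j$ over the active users. Each coordinate of this sum lies in $\Delta\mathbb Z\cap[-\rho^2,\rho^2]$, so there are at most $\rho^{3p}$ classes.

Partition each class greedily, as in [16], breaking ties by a fixed rule. While its remainder $F$ satisfies $|F|\ge\rho^{-3p}N^{-2}R^J$, choose a maximal set $I$ of coordinates for which some value $x_I$ is taken by at least $R^{-|I|/2}|F|$ elements of $F$. The empty set qualifies, so such a set exists. Remove those elements as one piece.

By maximality, the uniform law on a piece is spread on the coordinates outside $I$. A piece has at most $R^{J-|I|}$ elements, so (6) gives
$$
|I|\le\frac{2(3p\ln\rho+2\ln N)}{\ln R}\le\frac{12c\rho+8}{\theta}\le\theta\rho .
$$
The elements that are never removed have total probability at most $N^{-2}$. Declare failure if one of them occurs for some $t$. Otherwise reveal the piece for each $t$, and keep only the cells outside its set $I$. ∎

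### D. The other users act as Gaussian noise

**Lemma 4.** *Let $\rho/2\le d\le\rho$, let $X\in\{1,\dots,R\}^d$ be spread, and let $g_{j,l}$ be independent with law $Q_1$ and independent of $X$. Define*
$$
P(y)=\Pr\Big(\sum_{j\le d}g_{j,X_j}=y\ \Big|\ g\Big).
$$
*Then $\mathbb E\,(P(y)/Q_d(y)-1)^2=o(1)$, uniformly in $S$, in the law of $X$, and in $y\in\Lambda$ with $\|y\|^2\le8d(p+\ln N)$.*

*Proof.* Clearly $\mathbb EP(y)=Q_d(y)$. Let $\ell$ be the number of coordinates in which two independent copies of $X$ agree. Then $\mathbb EP(y)^2/Q_d(y)^2=\mathbb EF_\ell$, where
$$
F_\ell=Q_d(y)^{-2}\sum_{x\in\Lambda}Q_\ell(x)\,Q_{d-\ell}(y-x)^2
$$
and $Q_0$ is the point mass at zero. In particular, $F_0=1$.

Suppose that $1\le\ell\le d/2$. As a function of $x$, the product $\varphi_\ell(x)\varphi_{d-\ell}(y-x)^2$ is proportional to a Gaussian density of variance at least $1/3$. By (9) we may replace the sum by an integral, which gives
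$$
F_\ell=(1+o(1))\Big(1-\frac{\ell^2}{d^2}\Big)^{-p/2}\exp\Big(\frac{\ell\,\|y\|^2}{d(d+\ell)}\Big)\le(1+o(1))\,\mathrm e^{\lambda\ell},
$$
where $\lambda=9(p+\ln N)/d$. By (6) and $\rho\to\infty$, we have $\lambda=o(\ln N)$. Expanding over the sets of agreeing coordinates and using spreadness,
$$
\mathbb E\,\mathrm e^{\lambda\ell}\le\big(1+R^{-1/2}(\mathrm e^\lambda-1)\big)^d\le\exp\big(9(p+\ln N)\,\mathrm e^\lambda R^{-1/2}\big).
$$
This tends to one, since $p\le N^c$ and $c<\theta/2$.

For $\ell>d/2$, use $Q_{d-\ell}\le1$ and (6) to get
$$
F_\ell\le\frac1{Q_d(y)}\le2q^\kappa(\ln r)^p(2\pi d)^{p/2}\,\mathrm e^{4(p+\ln N)}\le\mathrm e^{2c\rho\ln N}.
$$
On the other hand,
$$
\Pr(\ell>d/2)\le2^dR^{-d/4}\le2^\rho\,\mathrm e^{-(\theta/16)\rho\ln N}.
$$
Since $2c<\theta/16$, these overlaps contribute $o(1)$. ∎

Fix a user $i$ with $s_i\le(2-\eta)\ln N$, and put $v=\tilde v_i+g_i\in\Lambda$. By the Chernoff bounds from Lemma 1, w.h.p. and for all such users at once,
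$$
\|v\|^2\le(1+o(1))\,\rho s_i. \tag{10}
$$

Suppose that $k_i\in\mathcal K$ and that $\Theta$ does not fail. After subtracting known vectors, the attacker's remaining data are
$$
z_t+v\,\mathbf 1\{k_i=t\},\qquad t\in\mathcal K. \tag{11}
$$
Given $(\mathcal G,\Theta)$, the $z_t$ are independent, with laws $P_t$ of the form in Lemma 4. Define two errors in $[0,1]$:
$$
\varepsilon_t=\tfrac12\|P_t-Q_{d_t}\|_1,\qquad
\varepsilon_t'=1-\sum_y\min\{P_t(y),\,N^{1-2\theta}P_t(y+v)\}.
$$
Set both to zero if the construction fails to produce a piece for time $t$.

**Lemma 5.** *W.h.p. over $\mathcal G$, we have $\mathbb E[\varepsilon_t+\varepsilon'_t\mid\mathcal G]=o(1)$, uniformly in these users $i$, in $\mathcal K$ and in $t$.*

*Proof.* Condition on $S$ and on a value of $g_i$ that satisfies (10). First fix the cells and the piece, write $d=d_t$, and average over the other $g_j$. Since $1-5\theta<(1-3\theta)(1-2\theta)$, (10) gives
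$$
\|v\|^2/(2d)\le(1-3\theta)\ln N.
$$
By (9),
$$
\ln\frac{Q_d(y)}{Q_d(y+v)}=\frac{\langle y,v\rangle}{d}+\frac{\|v\|^2}{2d}+o(1).
$$
The Chernoff bounds therefore show that the set
$$
\mathcal Y=\{y\in\Lambda:\ \|y\|^2\le2d(p+\ln N),\ \ Q_d(y)\le N^{1-2\theta}Q_d(y+v)\}
$$
has $Q_d$-probability $1-o(1)$. For $y\in\mathcal Y$, Lemma 4 applies to both $y$ and $y+v$, and
$$
\min\{P_t(y),N^{1-2\theta}P_t(y+v)\}\ge Q_d(y)\min\Big\{\frac{P_t(y)}{Q_d(y)},\frac{P_t(y+v)}{Q_d(y+v)}\Big\}.
$$
Summing over $\mathcal Y$ gives $\mathbb E\varepsilon_t'=o(1)$. In the same way, $\varepsilon_t=\sum_y(Q_d(y)-P_t(y))_+$ has mean $o(1)$.

To treat all users at once, we use Hoeffding's argument for U-statistics [20]. Given that the initial cells are constructed, those of time $t$ form a uniformly random family, whose law does not depend on $\mathcal K$ or $t$. Averaged over the piece, the error is a function of this family and of its vectors $g_j$.

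A random permutation of the other users provides $\lfloor(r-1)/(JR)\rfloor\ge N^{1-\theta}$ disjoint such families. The mean error given $\mathcal G$ is thus an average, over permutations, of empirical means of that many independent variables in $[0,2]$, each with expectation $o(1)$. By Jensen's and Hoeffding's inequalities, it exceeds $o(1)+N^{-1/4}$ with probability at most $\exp(-N^{1/3})$. A union bound over $i$ completes the proof. ∎

### E. Conclusion of the proof

Fix a $\mathcal G$ for which (10) and the conclusions of Lemma 2(ii) and Lemma 5 hold.

*Part (a).* Reveal the residue class $\mathcal K\subseteq\{1,\dots,N\}$ of $k_i$ modulo $\lceil2N^\theta\rceil$, and then reveal $\Theta$. The class has $W\in[N^{1-\theta}/3,\,N^{1-\theta}]$ elements and mean $\bar t=N/2+o(N)$. The time $k_i$ is uniform on it.

Let $\mathbb P_t$ be the law of (11) when $k_i=t$, and let $\mathbb P_0=\bigotimes_tP_t$. As a function of the $t$th observation $y$, define
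$$
\Phi_t=\min\{P_t(y-v)/P_t(y),\ N^{1-2\theta}\}.
$$
Under $\mathbb P_0$, the $\Phi_t$ are independent, with means $1-\varepsilon_t'$ and variances at most $N^{1-2\theta}$. Also $\|\mathbb P_t-\Phi_t\mathbb P_0\|_1=\varepsilon_t'$. Since $\sum_{t\in\mathcal K}(t-\bar t)=0$, the posterior mean $\hat k$ satisfies, given $\mathcal K$ and $\Theta$,
$$
\frac{\mathbb E|\hat k-\bar t|}{N}=\Big\|\frac1W\sum_{t\in\mathcal K}\frac{t-\bar t}{N}\,\mathbb P_t\Big\|_1\le\frac2W\sum_{t\in\mathcal K}\varepsilon_t'+\sqrt{\frac{N^{1-2\theta}}W}.
$$
Average over $\Theta$ and $\mathcal K$, using Lemma 5 and the fact that failure has probability $o(1)$. As $\hat k\in[1,N]$, we obtain $\mathbb E(\hat k-N/2)^2=o(N^2)$. The minimum mean square error is therefore $\operatorname{Var}(k_i)-\operatorname{Var}(\hat k)=N^2/12-o(N^2)$. This proves (2).

*Part (b).* For $t\ne t'$, take $\mathcal K=\{t,t'\}$. Replace $P_t$ and $P_{t'}$ by $Q_{d_t}$ and $Q_{d_{t'}}$, and replace the data by a constant when $\Theta$ fails. By Lemma 5, this changes the law of the attacker's information by $o(1)$ in total variation under each hypothesis. By (9),
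$$
\sum_y\frac{Q_d(y\pm v)^2}{Q_d(y)}=(1+o(1))\,\mathrm e^{\|v\|^2/d}.
$$
The variable $\Theta$ has the same law under both hypotheses. By (10), the $\chi^2$-divergence between the two modified laws is thus at most
$$
(1+o(1))\exp\Big(\frac{(2+o(1))\,s}{1-2\theta}\Big)-1\le\mathrm e^{2(1+\eta)s}-1
$$
for large $N$.

The Chapman-Robbins inequality [21] states that $(\mathbb E_{\mathbb P'}\psi-\mathbb E_{\mathbb P}\psi)^2\le\chi^2(\mathbb P'\|\mathbb P)\operatorname{Var}_{\mathbb P}\psi$. Apply it to the modified laws. Since $\psi\in[1,N]$, returning to the original laws changes each side by $o(N^2)$. This proves (3).

Both conclusions hold for all estimators in the tag-free design. Appendix A transfers them to efficient estimators in the keyed design. ∎
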